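\documentclass[prl]{revtex4-1}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Characterizing the Attainable Basin Volumes of Energy Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In optimization, inverse theory and chemical physics, the complexity of a function is often measured by the volumes of its basins of attraction, or by their entropy. But a basin is defined by a descent method as well as by a function. If the method is changed, while remaining exact and strictly downhill, which volumes can result? What is left that belongs to the function alone? Does it help to stay close to steepest descent? In this paper we answer these questions for smooth preconditioned gradient flows with condition number below $\kappa$. For a Morse function of $N\ge2$ variables, the attainable vectors of positive basin volumes are exactly the interior of an explicit polytope. If the curvature is bounded and typical gradients are of order $\sqrt N$, then $\kappa=1+O(N^{-1/2})$ is enough to make any basin of fixed positive volume absorb nearly all starting models, and this order is sharp. For the Griewank function we find a transition at $\kappa-1\asymp\sqrt{\ln N}/(\sqrt N\ln\ln N)$. Below it the entropy tends to zero for every method. Above it the entropy can tend to any value up to the logarithm of the number of minima.
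\end{abstract}

\maketitle

\section{Does a Landscape Determine Its Basins?}

Let $F$ be a smooth objective function on ${\bf R}^N$, $N\ge2$, that tends to $+\infty$ at infinity and has finitely many critical points. Denote its local minima by $m_1,\dots,m_n$, with $m_1$ a global one. Starting models are drawn from the uniform probability $\mu$ on a cube ${\cal M}$ of side $D$. The searches are unconstrained and may leave the cube.

Deng and Scales \cite{ds} measure the topography of $F$ by an entropy $C_e$. It is built from the probabilities $p_i$ that an exact local optimizer ends at $m_i$. They note that estimates of $C_e$ are affected by imperfect convergence, but regard the exact value as independent of the search technique. In one dimension this is so, since there is only one way to go downhill. In higher dimensions there are many, and we ask which vectors $(p_1,\dots,p_n)$ they can produce on one fixed landscape.

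\subsection{Local Search Strategies}

To separate this question from the effects of step size, momentum and stopping rules, we use searches that have none of these features.

\begin{algorithm}{\bf Exact Descent}\\
Let $P(x)$ be a smooth field of symmetric positive definite matrices, which we call a method. From a starting model $x^0$, solve
\[
\dot x=-P(x)\nabla F(x),\qquad x(0)=x^0,
\]
and return $\lim_{t\to\infty}x(t)$.
\end{algorithm}

By LaSalle's principle the limit exists and is a critical point. Steepest descent is $P=I$, and a general method is steepest descent in the metric $P^{-1}$. For $1<\kappa\le\infty$, let ${\cal D}_\kappa$ be the set of methods whose condition number is less than $\kappa$ at every point. Throughout, $\kappa$ is tied to an angle $\vartheta\in(0,\pi/2]$ by
\begin{equation}
\sin\vartheta=\frac{\kappa-1}{\kappa+1}.
\end{equation}
By the Kantorovich inequality \cite{hj}, a method in ${\cal D}_\kappa$ always moves at an angle less than $\vartheta$ from $-\nabla F$.

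\subsection{Basins of Different Algorithms}

It is known from computation that basins depend on the minimizer. Asenjo {\it et al.} \cite{asenjo} compared the basins of several algorithms for an atomic system. Suryadevara, Casiulis and Martiniani \cite{scm} found that common optimizers bias the measured basin volumes of soft sphere packings, increasingly so as the dimension grows.

There are also rigorous results on flows in general metrics. Ridenhour and Ridenhour \cite{rr} show that suitable sublevel neighborhoods of a minimum remain in its basin under preconditioning. Belabbas \cite{belabbas} shows that, for a generic metric, most starts near a maximum are shared between at most two minima. B\'arta, Chill and Fa\v{s}angov\'a \cite{bcf} prove that every strictly downhill field is a gradient away from its equilibria; Lemma~\ref{l:metric} below is a version that tracks the condition number. In control theory, the set of states that can be steered to one target has been characterized by a linear program over measures \cite{hk}. Similar sets, called adaptive basins, are studied on discrete fitness landscapes \cite{sbkd}. To our knowledge, the volumes that a single flow can give simultaneously to competing minima have not been determined.

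In this paper we determine them. We then show how the answer simplifies in high dimension and, as an application, analyze the Griewank function. Our construction combines two known ideas. One is that feedback design becomes convex when it is written in terms of fluxes \cite{rantzer}. The other is that the divergence of a field controls the volumes of its basins, as in gravitational allocation \cite{nsv}.

\section{Measures of Accessibility}

\subsection{Definitions}

The {\it basin} $B_i(P)$ is the set of models that $P$ takes to $m_i$, and its {\it volume} is $p_i(P)=\mu(B_i(P))$. For a set $S$ of indices we write $p(S)=\sum_{i\in S}p_i$. The entropy of Ref.~\cite{ds} is
\begin{equation}
C_e(p)=-\sum_i q_i\ln q_i,\qquad q_i=\frac{v_ip_i}{\sum_j v_jp_j},
\end{equation}
where $v_i=\exp[-(F(m_i)-F(m_1))/\sigma]$ and $\sigma$ is the mean of the $n$ numbers $F(m_i)-F(m_1)$. If $\sigma=0$, then $v_i=1$. These weights do not depend on the method.

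A {\it well} $W_i$ is the component of $\{F<F(m_i)+d\}$ containing $m_i$, with $d>0$ so small that its closure contains no other critical point. No downhill path can leave a well. Hence $W_i\subset B_i(P)$ for every $P$, and basins are open.

\begin{definition}{\bf Access Angle}\\
A path is a piecewise $C^1$ curve on a compact interval that has nonzero velocity and avoids the critical points. Its angle is the largest angle between its velocity and $-\nabla F$. The access angle $\Theta_i(x)$ is the infimum of the angles of paths from $x$ to $W_i$, or $\pi/2$ if there is no such path of angle less than $\pi/2$. Given $\vartheta$, put
\[
R_i=\{x:\Theta_i(x)<\vartheta\},\qquad
\rho(S)=\mu\Big(\bigcup_{i\in S}R_i\Big).
\]
\end{definition}

These quantities refer to no search method. They do not depend on the choice of wells, because a path can be prolonged by steepest descent. The sets $R_i$ are open, because a path can be translated slightly. Unlike basins, they overlap.

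\subsection{The Polytope of Basin Volumes}

A set of minima cannot collect more starting models than are able to reach it, so $p(S)\le\rho(S)$. One might expect further restrictions, since a single smooth flow must serve all starting models at once and its orbits cannot cross. The following theorem shows that there are none, apart from strictness. All theorems are proved in the appendix.

\begin{theorem}
Suppose that the critical points of $F$ are nondegenerate, and let $1<\kappa\le\infty$. Let $\Pi$ be the polytope of probability vectors with $p(S)\le\rho(S)$ for all $S$. Then the following hold.
\begin{enumerate}
\item A probability vector $p$ with positive entries equals $p(P)$ for some $P\in{\cal D}_\kappa$ if and only if
\begin{equation}
p(S)<\rho(S)\quad\hbox{for every nonempty proper }S\subset\{1,\dots,n\}.
\label{eq:hall}
\end{equation}
\item The closure of $\{p(P):P\in{\cal D}_\kappa\}$ is $\Pi$.
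\item The values of $C_e$ over ${\cal D}_\kappa$ form an interval whose ends are the extrema of $C_e$ on $\Pi$. The lower end occurs at one of the vectors
\begin{equation}
p_{i_l}=\rho(\{i_1,\dots,i_l\})-\rho(\{i_1,\dots,i_{l-1}\}),
\label{eq:greedy}
\end{equation}
where $i_1,\dots,i_n$ is an ordering of the minima. The interval has positive length whenever steepest descent has two basins of positive volume.
\end{enumerate}
\label{th:polytope}
\end{theorem}

If all the minima lie in ${\cal M}$, every basin has positive volume, so the first statement describes all attainable vectors. The third statement then says that $C_e$ is independent of the method only when $F$ is unimodal.

\begin{example}
Write $x=(x_1,x')$ and let $F=\varphi(x_1)+|x'|^2/2$ and ${\cal M}=[-1,1]^N$. Here $\varphi$ is an even, nondegenerate double well with bounded second derivative, equal to $-x_1^2/2$ on $[-1,1]$. Put $\tau=\tan(\vartheta/2)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and suppose $\tau\sqrt{N-1}\le1$.

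For $|x_1|\le1$, the direction $-x$ makes the angle $2\arctan(|x_1|/|x'|)$ with $-\nabla F$. A start with $-\tau|x'|<x_1<0$ therefore has some angle to spare, and it can spiral inward and across the ridge $x_1=0$. A start with $x_1<-\tau|x'|$ cannot. Indeed, on the cone $x_1+\tau|x'|=0$ within the slab $|x_1|\le1$, every allowed velocity decreases $x_1+\tau|x'|$, and a path that leaves through $x_1=-1$ can return only with smaller $|x'|$. By Theorem~\ref{th:polytope}, the attainable volumes are exactly those with
\[
|p_1-\tfrac12|<\tfrac12\,\tau\,E|x'|,\qquad\hbox{where } E|x'|\sim\sqrt{N/3}.
\]
With $\kappa=1.5$ this range is about $(0.475,0.525)$ for $N=2$ and $(0.29,0.71)$ for $N=55$.
\label{ex:well}
\end{example}

When the condition number is unrestricted, the polytope can often be read off the disconnectivity graph of Becker and Karplus \cite{bk}.

\begin{definition}{\bf Clusters}\\
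A cluster is the set of indices of the minima in one connected component of a set $\{F\le c\}$. Let $T(x)$ be the cluster of the component of $\{F\le F(x)\}$ that contains $x$, and put $\omega(S)=\mu\{x:T(x)\subseteq S\}$.
\end{definition}

The clusters are the nodes of the disconnectivity graph. The number $\omega(T)$ is the volume of the superbasin of $T$ just before it merges with another.

\begin{theorem}
Suppose that the critical points of $F$ are nondegenerate and that none is a local maximum. A probability vector $p$ with positive entries equals $p(P)$ for some method $P$ if and only if $p(T)>\omega(T)$ for every cluster $T\ne\{1,\dots,n\}$. There are at most $2n-2$ such conditions.
\label{th:tree}
\end{theorem}

\section{Concentration Analysis}

Example~\ref{ex:well} suggests that the polytope grows with the dimension. We now show that this is governed by one dimensionless number. Suppose that $\|\nabla^2F\|\le L$ everywhere, let $G$ be a median of $|\nabla F|$ under $\mu$, and put
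\[
\Lambda=\frac{G}{LD}.
\]
If $L$, $D$ and the typical components of the gradient are of order one, then $\Lambda$ is of order $\sqrt N$. For nonempty $S$ let $\Theta_S=\min_{i\in S}\Theta_i$. We call a median $\vartheta_S$ of $\Theta_S$ the {\it critical angle} of $S$, and write $\vartheta_i$ when $S=\{i\}$.

\begin{theorem}
Suppose that $\|\nabla^2F\|\le L$. Let $0<t\le\pi/2$ and $\delta=3\exp(-\Lambda^2t^2/12)$. Then the following hold.
\begin{enumerate}
\item For every nonempty $S$, $\mu\{|\Theta_S-\vartheta_S|>t\}\le\delta$.
\item If $\vartheta\le\vartheta_S-t$, every method in ${\cal D}_\kappa$ has $p(S)\le\delta$.
\item Let $p^*$ be any probability vector supported on $\{i:\vartheta_i+t<\vartheta\}$. Then some $P\in{\cal D}_\kappa$ has $p_i(P)\ge(1-2\delta)p_i^*$ for all $i$.
\item If $p_i(I)>\delta$, then $\vartheta_i\le t$.
\end{enumerate}
\label{th:conc}
\end{theorem}

Thus, for large $\Lambda$, the access angle of a minimum is almost the same from nearly every start. Below the critical angle no method gives that minimum an appreciable volume. Above it, some method gives it nearly everything. The bounds do not depend on the number of minima. Example~\ref{ex:well} shows that the order $1/\Lambda$ of the transition width cannot be improved.

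\begin{example}
Random hill climbing with $K$ starts detects basins of volume about $1/K$ or more. Take $\delta=1/(2K)$, and suppose that $\vartheta=7\sqrt{\ln(6K)}/\Lambda$ is at most $\pi/2$. Then $\vartheta>2t$. Hence any minimum whose steepest descent basin has volume at least $1/K$ receives volume at least $1-1/K$ under some method in ${\cal D}_\kappa$. When $\Lambda\asymp\sqrt N$ and $\ln K=o(N)$, this requires only $\kappa=1+O(\sqrt{\ln K/N})$.
\end{example}

\begin{remark}
The methods in these theorems are constructed with knowledge of the landscape. They show what $F$ does and does not determine, but they are not algorithms for finding its minima. Nor do we compute the bias of any particular optimizer with memory or finite steps.
\end{remark}

\section{An Application to the Griewank Function}

The Griewank function is
\begin{equation}
F(x)=1+\frac{|x|^2}{4000}-\prod_{j=1}^N\cos\frac{x_j}{\sqrt j}.
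\label{eq:griewank}
\end{equation}
Whitley {\it et al.} \cite{whitley} observed that it becomes easier as $N$ grows. Locatelli \cite{locatelli} explained the success of multistart search on it by the smallness of the product over most of the domain. Deng and Scales \cite{ds} estimated its entropy on $[-10,10]^N$ and found a decline beyond $N\approx9$. We prove that the entropy of steepest descent tends to zero, and we find how far a method must depart from steepest descent to change this. Put
\[
\theta_N=\frac{\sqrt{\ln N}}{\sqrt N\,\ln\ln N}.
\]

\begin{theorem}
For $N\ge4000$, the function (\ref{eq:griewank}) has finitely many critical points. The number $n\ge2$ and the values of its local minima in ${\bf R}^N$ do not depend on $N$. There is an absolute constant $C$ such that, for ${\cal M}=[-a,a]^N$ with any fixed $a>0$, the following hold as $N\to\infty$.
\begin{enumerate}
\item If $\kappa\le1+\theta_N$, then $p_1\to1$ and $C_e\to0$, uniformly over ${\cal D}_\kappa$.
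\item If $\kappa\ge1+C\theta_N$, every probability vector on the $n$ minima is the limit of $p(P_N)$ for some methods $P_N\in{\cal D}_\kappa$. In particular, every number in $[0,\ln n]$ occurs as the limit of $C_e$.
\end{enumerate}
\label{th:griewank}
\end{theorem}

The scale has a simple origin. A typical start first contracts almost radially, and the cosines are felt only when $|x|$ has fallen from order $\sqrt N$ to order $\sqrt{N/\ln N}$. A path of angle $\vartheta$ can turn through an angle of order $\vartheta\ln\ln N$ during this contraction. It can reach another minimum once the resulting displacement, of order $\vartheta/\theta_N$, is of order one.

\begin{remark}
Here $\Lambda\asymp\sqrt N$, so by Theorem~\ref{th:conc} each minimum becomes accessible within a window of width $O(N^{-1/2})=o(\theta_N)$. Our estimates improve only logarithmically with $N$, and we make no claim about the position of the peak near $N=9$.
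\end{remark}

\section{Conclusions}

A landscape determines a polytope of basin volumes, and the choice of an exact descent method selects a point of it. Every interior point can be selected. A basin entropy therefore describes a function together with a method, even when there is no sampling or convergence error. In high dimension, methods that are very close to steepest descent can give entirely different volumes. The critical angles, which refer to no method, specify how close a method must be for a given minimum to stay out of reach.

\appendix

\section{Proofs of the Theorems}

\subsection{Construction of Methods}

Call a smooth vector field $V$ {\it admissible} if it has two properties. At every regular point of $F$ it is nonzero and makes an angle less than $\vartheta$ with $-\nabla F$. Near the critical points it equals $-\eta\nabla F$ for some constant $\eta>0$.

\begin{lemma}
Every admissible field equals $-P\nabla F$ for some $P\in{\cal D}_\kappa$.
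\label{l:metric}
\end{lemma}

{\bf Proof:} At a regular point let $e$ and $u$ be the unit vectors along $-\nabla F$ and $V$, and let $\alpha$ be the angle between them. Put
\[
P=\frac{|V|}{|\nabla F|\cos\alpha}\,(I-ee^T+uu^T).
\]
Then $-P\nabla F=V$. The extreme eigenvalues of $uu^T-ee^T$ are $\pm\sin\alpha$, so $P$ is positive definite with condition number $(1+\sin\alpha)/(1-\sin\alpha)<\kappa$. Near a critical point $P=\eta I$, so $P$ extends smoothly. $\Box$

Let $f$ be the density of $\mu$. An {\it allocation} is a family of measurable functions $f_1,\dots,f_n\ge0$ with $\sum_if_i\le f$ and $f_i=0$ outside $R_i$.

\begin{lemma}
Let $(f_i)$ be an allocation and $\epsilon>0$. There is an admissible field $V$ whose basin volumes satisfy
\begin{equation}
p_i\ge\int f_i-\epsilon\qquad(i=1,\dots,n).
\label{eq:alloc}
\end{equation}
Given finitely many allocations, the fields can be chosen so that every convex combination of them is admissible and satisfies (\ref{eq:alloc}) for the same combination of the allocations.
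\label{l:flux}
\end{lemma}

{\bf Proof:} At a regular point $y$, let ${\cal K}(y)$ consist of $0$ and the vectors at angle less than $\vartheta$ from $-\nabla F(y)$. This is a convex cone. Choose smooth $g_i\ge0$, compactly supported in the open sets $R_i$, with $\sum_i\|g_i-f_i\|_1\le\epsilon/3$.

Each $x\in R_i$ has a path $\gamma:[0,1]\to{\bf R}^N$ to $W_i$ of angle less than $\vartheta$. There is $r_x>0$ such that every translate $\gamma+z$ with $|z|\le r_x$ is also such a path. By a partition of unity, $g_i$ is a finite sum of smooth functions $\psi\ge0$, each supported in one of the balls $|y-x|\le r_x$. For each $\psi$ and its path define
\[
J_\psi(y)=\int_0^1\psi(y-\gamma(t)+x)\,\dot\gamma(t)\,dt .
\]
The integrand vanishes unless $y=\gamma(t)+z$ with $|z|\le r_x$, and in that case $\dot\gamma(t)\in{\cal K}(y)$. So $J_\psi$ is smooth, has compact support away from the critical points, and satisfies $J_\psi(y)\in{\cal K}(y)$. Moreover
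\[
\dv J_\psi(y)=-\int_0^1\frac{d}{dt}\psi(y-\gamma(t)+x)\,dt
=\psi(y)-\psi(y-\gamma(1)+x).
\]
Let $J$ be the sum of all the fields $J_\psi$. Then
\begin{equation}
\dv J=\sum_j(g_j-\tilde g_j),\qquad
\hbox{supp}\,\tilde g_j\subset W_j,\qquad \int\tilde g_j=\int g_j .
\label{eq:div}
\end{equation}
Take a smooth, compactly supported $\chi\ge0$ that equals $1$ on the support of $J$. Take $\eta>0$ with $\eta\|\dv(\chi\nabla F)\|_1\le\epsilon/3$. The field $V=J-\eta\nabla F$ is admissible. Let $B_i$ be its basins.

Each orbit of $\chi V=J-\eta\chi\nabla F$ lies in an orbit of $V$. Hence, if $\Omega$ is a ball containing the support of $\chi$, the flow of $\chi V$ maps $B_i\cap\Omega$ onto itself. Differentiating the volume of the image at time zero gives $\int_{B_i}\dv(\chi V)=0$. This step needs no regularity of $\partial B_i$. Since $W_j\subset B_j$, equation~(\ref{eq:div}) now gives
\[
\Big|\int_{B_i}\sum_jg_j-\int g_i\Big|
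=\Big|\int_{B_i}\dv J\Big|\le\frac\epsilon3 .
\]
Therefore
\[
p_i=\int_{B_i}f\ge\int_{B_i}\sum_jg_j-\frac\epsilon3
\ge\int g_i-\frac{2\epsilon}3\ge\int f_i-\epsilon .
\]
For several allocations, use the same $\chi$ and $\eta$ for all. The cone condition, the $L^1$ bound and equation~(\ref{eq:div}) are preserved under convex combination, so the same argument applies. $\Box$

\subsection{Proof of Theorem~\ref{th:polytope}}

{\bf Proof:} We begin with three facts.

First, $\sum_ip_i(P)=1$. At a critical point with Hessian $H$, the linearization $-PH$ is similar to $-P^{1/2}HP^{1/2}$. So it is hyperbolic, and it has an unstable direction unless the point is a minimum. The stable manifolds of the other critical points are therefore null sets. Since $B_i(P)\setminus\{m_i\}\subset R_i$, we also get $p(P)\in\Pi$ and $\rho(\{1,\dots,n\})=1$.

Second, on convex combinations of finitely many methods, $p$ is continuous in the coefficients. An orbit that enters the open set $W_i$ still does so after a small change of the coefficients. By Fatou's lemma each $p_i$ is lower semicontinuous. Their sum is constant, so each is continuous.

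Third, $\rho$ is monotone and submodular, being the measure of a union. For such a function, Edmonds' theorem \cite{edmonds} says that $\Pi$ is the convex hull of the vectors (\ref{eq:greedy}). Each of these comes from the allocation that assigns $f(x)$ to the first $i_l$ with $x\in R_{i_l}$. Thus every point of $\Pi$ has the form $(\int f_i)$ for some allocation.

\begin{enumerate}
\item For necessity we prove that, for every $P\in{\cal D}_\kappa$,
\begin{equation}
0<p(S)<1\quad\hbox{implies}\quad p(S)<\rho(S).
\label{eq:strict}
\end{equation}
Let $B$ be the union of the basins in $S$ and $B'$ the union of the others. The regular points in the interior of ${\cal M}$ form a connected set, since $N\ge2$. This set meets both $B$ and $B'$ and is covered by their closures. So it contains a point $z$ of both closures.

Let $\phi_t$ be the flow of $P$. For $x,y$ in a small neighborhood $O\subset{\cal M}$ of $z$, the curve $\phi_t(y)+(1-t)(x-y)$, $0\le t\le1$, is $C^1$-close to the orbit of $z$. It is therefore a path of angle less than $\vartheta$ from $x$ to $\phi_1(y)$. Choosing $y\in O\cap B$ shows that $O\subset\bigcup_{i\in S}R_i$. Hence $\rho(S)\ge p(S)+\mu(O\cap B')>p(S)$.

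For sufficiency, let $p$ satisfy (\ref{eq:hall}). Then $p$ is interior to $\Pi$ in the hyperplane $\sum_ip_i=1$. Choose a simplex in $\Pi$ that contains a closed ball $A$ of this hyperplane, with center $p$ and radius $r>0$. Apply Lemma~\ref{l:flux}, with $\epsilon=r/(2n)$, to allocations for the vertices of the simplex. For $u\in A$, combine the resulting fields according to the barycentric coordinates of $u$, and let $\Psi(u)$ be the vector of basin volumes.

The map $\Psi$ is continuous. Since $\Psi_i(u)\ge u_i-\epsilon$ and both vectors sum to one, $|\Psi(u)-u|\le2n\epsilon=r$. Thus $u\mapsto p+u-\Psi(u)$ maps $A$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(u)=p$. Lemma~\ref{l:metric} supplies the method.

\item We have seen that $p(P)\in\Pi$. Conversely, by the third fact and the two lemmas, every point of $\Pi$ is within $2n\epsilon$ of an attainable vector, for every $\epsilon>0$.

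\item The set ${\cal D}_\kappa$ is convex, because the largest eigenvalue is a convex function of a symmetric matrix and the smallest is concave. By the second fact the values of $C_e$ form an interval, and statement 2 identifies its ends. The map $p\mapsto q$ is a projective bijection of the probability simplex, so it takes segments to segments. Entropy is strictly concave in $q$. Hence $C_e$ attains its minimum over $\Pi$ at a vertex, and it is constant on no segment. If $0<p_i(I)<1$, then (\ref{eq:strict}) shows that $p(I)$ differs from the vectors (\ref{eq:greedy}) with $i_1=i$. So $\Pi$ contains a segment. $\Box$
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:tree}}

{\bf Proof:} Here $\vartheta=\pi/2$. For almost every $x$, the value $c=F(x)$ is regular. We show that such an $x$ lies in $R_i$ if and only if $i\in T(x)$. Let $Z$ be the component of $\{F\le c\}$ containing $x$. A downhill path from $x$ stays in $Z$, which proves one direction.

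For the other, note that $F>c$ just outside $Z$. A bounded component of ${\bf R}^N\setminus Z$ would therefore contain a local maximum. So ${\bf R}^N\setminus Z$ is connected. When two closed connected sets cover ${\bf R}^N$, their intersection is connected (unicoherence). Hence the smooth hypersurface $\partial Z$ is connected.

Let $m_i\in Z$. The unstable manifolds of steepest descent are null sets, since there are no maxima. So some point of $W_i\cap Z$ has a steepest ascent orbit that converges to no critical point. This orbit must leave the compact set $Z$, and it does so at a point $y\in\partial Z\cap B_i(I)$. Join $x$ to $y$ by a smooth curve $\beta:[0,1]\to\partial Z$, and let $\phi$ be the flow of $-\nabla F/|\nabla F|^2$. For small $\epsilon>0$, the curve $\phi_{\epsilon t}(\beta(t))$ has $dF/dt=-\epsilon$, so its angle is less than $\pi/2$. It ends on the steepest descent orbit of $y$. Thus $x\in R_i$.

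It follows that $\rho(S)=1-\omega(S^c)$. So (\ref{eq:hall}) is equivalent to $p(S)>\omega(S)$ for all nonempty proper $S$. Any two clusters are nested or disjoint, and every singleton is a cluster. Hence $S$ is the disjoint union of the maximal clusters it contains, and both $p(S)$ and $\omega(S)$ are sums over these clusters. The inequalities for clusters therefore imply all the others. Finally, a family of nonempty subsets of $n$ points, any two nested or disjoint, has at most $2n-1$ members, and here one of them is the whole set. $\Box$

\subsection{Proof of Theorem~\ref{th:conc}}

{\bf Proof:} We first show that if $y$ is a regular point and $\lambda=L|x-y|/|\nabla F(y)|<1$, then
\begin{equation}
\Theta_S(x)\le\Theta_S(y)+2\arcsin\lambda .
\label{eq:lip}
\end{equation}
This is trivial if $\Theta_S(y)=\pi/2$. Otherwise take a path $\gamma$ of angle $\alpha$ from $y$ to $W_i$, with $i\in S$. Prolong it indefinitely by steepest descent, and parametrize it so that $|\dot\gamma(s)|=|\nabla F(\gamma(s))|$. The Hessian bound gives $|\nabla F(\gamma(s))|\ge e^{-Ls}|\nabla F(y)|$. The curve
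\[
\tilde\gamma(s)=\gamma(s)+e^{-Ls}(x-y)
\]
starts at $x$ and converges to $m_i$. Both $|\dot{\tilde\gamma}-\dot\gamma|$ and $|\nabla F(\tilde\gamma)-\nabla F(\gamma)|$ are at most $Le^{-Ls}|x-y|\le\lambda|\nabla F(\gamma)|$. So the velocity and the gradient remain nonzero, and each turns by at most $\arcsin\lambda$. The angle of $\tilde\gamma$ is thus at most $\alpha+2\arcsin\lambda$, which proves (\ref{eq:lip}).

\begin{enumerate}
\item The measure $\mu$ is the image of a standard Gaussian under a map with Lipschitz constant $D/\sqrt{2\pi}$. Gaussian concentration \cite{ledoux} therefore gives
\[
\mu\{x:\hbox{dist}(x,A)\ge r\}\le e^{-\pi r^2/D^2}\qquad\hbox{if }\mu(A)\ge\tfrac12 .
\]
Apply this with $r=Gt/(6L)$ to the three sets $\{\Theta_S\le\vartheta_S\}$, $\{\Theta_S\ge\vartheta_S\}$ and $\{|\nabla F|\ge G\}$. Outside a set of measure $3e^{-\pi\Lambda^2t^2/36}\le\delta$, the ball of radius $r$ about $x$ meets all three. On that ball $|\nabla F|\ge G-2Lr$. For $y$ in the ball, (\ref{eq:lip}) then applies in both directions with
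\[
\lambda\le\frac{Lr}{G-2Lr}=\frac{t}{6-2t}\le\sin\frac t2 .
\]
The last inequality compares a convex function with a concave one, and it holds at $t=0$ and $t=\pi/2$. So $|\Theta_S(x)-\Theta_S(y)|\le t$. Taking $y$ in each of the first two sets gives $|\Theta_S(x)-\vartheta_S|\le t$.

\item We have $p(S)\le\mu\{\Theta_S<\vartheta\}\le\delta$ by statement 1.

\item On the support of $p^*$, statement 1 gives $\mu(R_i)\ge1-\delta$. Apply the two lemmas to $f_i=p_i^*f\,{\bf 1}_{R_i}$, with $\epsilon$ equal to $\delta$ times the smallest positive $p_i^*$.

\item $\Theta_i=0$ on $B_i(I)\setminus\{m_i\}$. If $\vartheta_i>t$, statement 1 would give $p_i(I)\le\delta$. $\Box$
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:griewank}}

{\bf Proof:} Write $F=1+b|x|^2/2-Q(x)$ with $b=1/2000$, and put $\|x\|_*^2=\sum_jx_j^2/j$. Let $Q_{\le l}$ and $Q_{>l}$ be the products of the cosines with $j\le l$ and $j>l$. We have $Q(x)=E\cos\langle\zeta,x\rangle$, where the $\zeta_j=\pm j^{-1/2}$ have independent uniform signs, and likewise for the partial products. Consequently $|\nabla Q|$, $|\nabla Q_{\le l}|$ and $\|\nabla^2Q\|$ are at most $1$. We also have
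\begin{equation}
|\nabla Q_{>l}|\le l^{-1/2},\qquad
0\le1-Q_{>l}\le\frac12\sum_{j>l}\frac{x_j^2}{j},\qquad
|\partial_jQ|\le\frac{|x_j|}{j}.
\label{eq:Q}
\end{equation}

{\it The critical points.} Let $k=4000$. Write $x=(y,z)$ with $y\in{\bf R}^k$, keeping the original indices in $\|z\|_*$, and let $F_k(y)=F(y,0)$. For $j>k$ we have $|\partial_jQ|\le b|x_j|/2$. So the critical points of $F$ are the points $(y,0)$ with $y$ critical for $F_k$, and they satisfy $|y|\le1/b$. By (\ref{eq:Q}), $F(y,z)\ge F_k(y)+b|z|^2/4$, so the local minima correspond as well. Since $F\ge1$ on the plane $x_1=\pi/2$ and $F(2\pi,0,\dots,0)<1$, there is a local minimum other than $m_1=0$.

Suppose that the compact analytic set of critical points of $F_k$ is infinite. By the curve selection lemma it contains a nonconstant analytic arc. With $u_j=x_j/\sqrt j$, critical points satisfy
\[
bj\,u_j\cos u_j+Q\sin u_j=0 .
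\]
On a subarc, each $u_j$ vanishes either identically or nowhere. In the second case $\sin u_j\ne0$ and $Q=-bj|u_j|\cot|u_j|$. On each interval $(l\pi,(l+1)\pi)$, $l\ge0$, the function $-u\cot u$ has positive derivative and tends to $+\infty$ at the right end. So in both cases $|u_j|=\nu_j(Q)$, where $\nu_j$ is analytic on an open interval that is unbounded above. In particular $Q$ is not constant on the subarc. The identity $\prod_j\cos\nu_j(s)=s$ thus holds on an interval, and by analyticity for all larger $s$. This is impossible for $s>1$. Hence the critical points are finite in number.

{\it Rescaling.} For a start $x^0$, put $h=\|x^0\|_*$ and $\xi=x^0/h$. Under $\mu$, the variable $h^2$ has mean $(a^2/3)\sum_j1/j$ and bounded variance. By Chebyshev's inequality there are sets ${\cal T}_N\subset{\cal M}$ with $\mu({\cal T}_N)\to1$ on which $h^2\sim(a^2/3)\ln N$ and $|x^0|^2\sim a^2N/3$ uniformly. From now on $x^0\in{\cal T}_N$, and all limits are uniform in $x^0$. We have
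\begin{equation}
\|\xi\|_*=1,\qquad |\xi|_\infty\to0,\qquad
|\xi|\sim\sqrt{N/\ln N},\qquad \theta_N|\xi|\ln h\to\tfrac12 .
\label{eq:typical}
\end{equation}
For a curve with $\dot x=-\nabla F(x)+w(t)$ and $x(0)=x^0$, put $s=he^{-bt}$ and write $x=s(\xi+U)$. Then
\begin{equation}
\dot U=\frac{\nabla Q(x)+w}{s},\qquad U(0)=0,\qquad dt=-\frac{ds}{bs}.
\label{eq:U}
\end{equation}

\begin{enumerate}
\item Let $\Gamma_N(s)\le1$ be the supremum of $|\nabla Q(s(\xi+U))|$ over $x^0\in{\cal T}_N$ and $|U|\le1$. We claim that, for fixed $s$,
\begin{equation}
\limsup_{N\to\infty}\Gamma_N(s)\le e^{-s^2/2}.
\label{eq:Gamma}
\end{equation}
Fix $l\ge4s^2$. For large $N$ and $j>l$ we have $|x_j|/\sqrt j\le1$. Since $0\le\cos u\le e^{-u^2/2}$ for $|u|\le1$, the product rule and (\ref{eq:Q}) give
\[
|\nabla Q(x)|\le\exp\Big(-\frac12\sum_{j>l}\frac{x_j^2}{j}\Big)+l^{-1/2},
\qquad
\Big(\sum_{j>l}\frac{x_j^2}{j}\Big)^{1/2}
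\ge s\Big(\sqrt{1-l|\xi|_\infty^2}-l^{-1/2}\Big).
\]
Letting $N\to\infty$ and then $l\to\infty$ proves (\ref{eq:Gamma}).

Take the orbit of $x^0$ under any $P\in{\cal D}_\kappa$, and rescale time so that $w$ is orthogonal to $\nabla F$. Since $\tan\vartheta=(\kappa-1)/(2\sqrt\kappa)$, we have $|w|\le\frac12\theta_N|\nabla F|$. Let $t_1=b^{-1}\ln(h/4)$ be the time at which $s=4$. As long as $t\le t_1$ and $|U|\le1$, we have $|\nabla F|\le s(b|\xi|+1)$, and (\ref{eq:U}) gives
\[
|U(t)|\le\frac{\theta_N}{2}(b|\xi|+1)\,t_1
+\frac1b\int_4^\infty\Gamma_N(s)\frac{ds}{s^2}.
\]
The first term tends to $1/4$ by (\ref{eq:typical}). By (\ref{eq:Gamma}) and the reverse Fatou lemma, the upper limit of the second is at most $2000\,e^{-8}/64<0.011$. So for large $N$ we have $|U|\le0.3$ on all of $[0,t_1]$. It follows that $|x(t_1)|_\infty<3/2$ and $\theta_N|x(t_1)|\to0$.

In the cube $|x|_\infty\le3/2$ all the cosines are positive, so $x_j\partial_jQ\le0$. Also $|\nabla F|\le2|x|$, so $|w|\le\theta_N|x|$. While the orbit remains in this cube,
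\[
\frac{d|x|}{dt}\le-(b-\theta_N)|x|,\qquad
\frac{d|x_j|}{dt}\le-b|x_j|+\theta_N|x(t_1)| .
\]
For large $N$ the second bound is negative whenever $|x_j|\ge1$. So the orbit never leaves the cube, and it converges to $0$. Thus ${\cal T}_N\subset B_1(P)$ and $p_1\to1$. Since $n$ and the weights $v_i$ are fixed, $C_e\to0$.

\item Let $m=(m',0)$ be a local minimum. We first find $r>0$, independent of $N$, such that steepest descent takes every $x$ with $\|x-m\|_*\le r$ to $m$. Along steepest descent, (\ref{eq:Q}) gives $\|z(t)\|_*^2\le e^{-bt}\|z(0)\|_*^2$. The first $k$ coordinates satisfy
\[
\dot y=-\nabla F_k(y)-(1-Q_{>k})\nabla Q_{\le k},
\]
and hence
\[
\frac{dF_k(y)}{dt}\le-|\nabla F_k|^2+\frac12|\nabla F_k|\,\|z\|_*^2
\le\frac{\|z\|_*^4}{16}.
\]
So $F_k(y)$ never rises by more than $r^4/(32b)$, while $|y(0)-m'|\le\sqrt k\,r$. For small $r$, the point $y(t)$ therefore stays in a fixed well of $m'$ for $F_k$. The orbit converges to a critical point, which can only be $m$. We fix one $r$ that works for all $n$ minima.

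Let $t_2=b^{-1}\ln(h/r)$ be the time at which $s=r$. For $c\in{\bf R}^N$, use the control $w=sc/t_2$. By (\ref{eq:U}), $U(t_2)=c+{\cal E}(c)$, where ${\cal E}$ is continuous and $|{\cal E}|\le1/(br)$. By Brouwer's theorem there is a $c$ with $c=m/r-{\cal E}(c)$. For this $c$ we get $x(t_2)=m+r\xi$, from which steepest descent leads to $m$.

Since $|m|\le1/b$, we have $|c|\le2/(br)$ and $|U|\le3/(br)$ on $[0,t_2]$. Thus $|\nabla F|\ge s(b|\xi|-4/r)$ there. The sine of the angle of this path is at most
\[
\max\frac{|w|}{|\nabla F|}\le\frac{2/(br)}{t_2\,(b|\xi|-4/r)}
\sim\frac{4}{br}\,\theta_N .
\]
Take $C=9/(br)$. Then $\sin\vartheta\ge(1-o(1))C\theta_N/2$ exceeds this bound for large $N$. So ${\cal T}_N\subset R_i$ for every $i$.

Given a probability vector $p^*$, apply Lemmas~\ref{l:metric} and \ref{l:flux} to $f_i=p_i^*f\,{\bf 1}_{{\cal T}_N}$ with $\epsilon=1/N$. Neither lemma requires nondegeneracy. We obtain methods with $p_i(P_N)\ge p_i^*-o(1)$ and $\sum_ip_i(P_N)\le1$, so $p(P_N)\to p^*$. Finally, $C_e$ is continuous and takes every value in $[0,\ln n]$ on the probability simplex. $\Box$
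\end{enumerate}

\end{document}
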